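# Second order normal approximation for smoothed Grenander-type estimators under random censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel smoothed Grenander-type estimator of a monotone hazard has the same normal limit as the ordinary kernel estimator. We determine the leading error of this approximation for every bandwidth with $n^{-1/3}\ll b\ll1$, with relative accuracy in the tails. Isotonization shifts the mean and lowers the variance of the approximating normal law, by amounts that we evaluate in closed form. For smooth models and $b\asymp n^{-1/5}$, the exact rate in the known limit theorem is $n^{-4/15}$, and the two corrections reduce the error to $O(n^{-2/5}\log n)$. We also treat a monotone density and find the coverage error of pointwise confidence intervals.

## 1. Introduction

A monotone hazard rate can be estimated from right censored data by the slope of the greatest convex minorant of the Nelson–Aalen estimator. This estimator converges at rate $n^{1/3}$ (Huang and Wellner, 1995), and smoothing it gives a faster rate. Lopuhaä and Musta (2017, Theorem 3.2) proved that, for a twice continuously differentiable hazard $\lambda$ with $\lambda'>0$ and a bandwidth $b\sim c_0n^{-1/5}$, the smoothed estimator satisfies

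$$n^{2/5}\big(\tilde\lambda_n^{SG}(x)-\lambda(x)\big)\xrightarrow{d}N(\mu,\sigma^2).\tag{1.1}$$

Their proof follows Groeneboom and Jongbloed (2013) and uses the Kiefer–Wolfowitz bound of Durot and Lopuhaä (2014) to discard the effect of isotonization. Later work covers the Cox model and kernels of higher order (Lopuhaä and Musta, 2018), $L_p$-errors (Lopuhaä and Musta, 2019) and bootstrap intervals in regression (Groeneboom and Jongbloed, 2023). These are limit theorems without an error term. The Berry–Esseen bounds of Han and Kato (2022) concern the unsmoothed estimator.

The closest earlier result is due to Mammen (1991). For regression with $b\asymp n^{-1/5}$, he obtained a higher order stochastic expansion in which isotonization adds a bias, shrinks the linear term and contributes extra noise. The sizes of these effects involve universal constants, which he compared by simulation. An expansion in probability does not give a rate for distribution functions.

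We expand the distribution function itself and evaluate the constants. Let $W$ be a two-sided Brownian motion, let $\mathbb Z=\operatorname{argmin}_t\{W(t)+t^2\}$, and put

$$\nu=\mathbb E\mathbb Z^2\approx0.26356 .$$

Theorem 4.1 shows that the variance of the normal approximation has to be multiplied by

$$1-\frac{5\nu}{9}\,\frac{\int k'^2}{\int k^2}\,\frac{\ell^2}{b^2},$$

where $k$ is the kernel and $\ell\asymp n^{-1/3}$ is explicit. The mean has to be shifted by an explicit multiple of $\ell^2$. The theorem holds whenever $b\to0$ and $nb^3\to\infty$. It yields the exact Berry–Esseen rate in (1.1) and the exact range in which the normal tail approximation is valid. The only assumption beyond those of Lopuhaä and Musta (2017) is continuity of the censoring density near $x$, whose value at $x$ enters the shift.

Section 2 describes the model and states the two results that we borrow. Section 3 treats the Gaussian problem and computes the constants. Sections 4 and 5 deal with the hazard and the density, Section 6 with confidence intervals, and Section 7 contains a short discussion.

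## 2. The censoring model and two known results

We observe $T_i=\min(X_i,C_i)$ and $\Delta_i=1_{\{X_i\le C_i\}}$ for $i=1,\dots,n$. The survival times $X_i$ and the censoring times $C_i$ form independent i.i.d. samples, with distribution functions $F,G$ and densities $f,g$. The distribution function of $T_i$ is $H$, and the right end points of the supports satisfy $\tau_H=\tau_G<\tau_F\le\infty$. Put

$$\lambda=\frac f{1-F},\qquad \Lambda(t)=\int_0^t\lambda,\qquad L(t)=\int_0^t\frac{\lambda}{1-H}.$$

Let $\Lambda_n$ and $F_n$ be the Nelson–Aalen and Kaplan–Meier estimators, and let $\tilde\Lambda_n$ and $\tilde F_n$ be their greatest convex minorants on $[0,T_{(n)}]$. With $k_b=b^{-1}k(\cdot/b)$, the smoothed estimators are

$$\tilde\lambda_n^{SG}(x)=\int k_b(x-u)\,d\tilde\Lambda_n(u),\qquad \tilde f_n^{SG}(x)=\int k_b(x-u)\,d\tilde F_n(u).$$

We assume that $k$ is symmetric and Lipschitz on $\mathbb R$, vanishes outside $[-1,1]$ and integrates to one. It may take negative values. We write $\|\cdot\|$ for the norm of $L_2(\mathbb R)$ and

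$$\omega(h)=\sup_{|u|\le h}\int|k'(y+u)-k'(y)|\,dy .$$

Then $\omega(h)\to0$ as $h\to0$, and $\omega(sh)\le(1+s)\omega(h)$. If $k'$ has bounded variation, then $\omega(h)=O(h)$.

The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\bar\Phi=1-\Phi$. The letters $c,C$ denote positive constants that do not depend on $n$, and $n$ is always taken sufficiently large.

The first result that we borrow is Theorem 2 of Major and Rejtő (1988). For $M<\tau_H$, on a suitable probability space there is a Brownian motion $W$ such that, for all $u\ge0$,

$$\mathbb P\Big\{\sup_{[0,M]}n\big|F_n-F-n^{-1/2}(1-F)\,W\circ L\big|>u+C\log n\Big\}\le Ce^{-cu}.\tag{2.1}$$

**Lemma 2.1.** *Let $M<\tau_H$ and $\log n\le u\le\sqrt n$. Outside an event of probability at most $Ce^{-u}$, we have $T_{(n)}>M$ and, on $[0,M]$,*

$$|W\circ L|\le C\sqrt u,\qquad \big|F_n-F-n^{-1/2}(1-F)W\circ L\big|+\big|\Lambda_n-\Lambda-n^{-1/2}W\circ L\big|\le Cu/n .$$

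*Proof.* The bounds for $W\circ L$ and $F_n$ follow from the reflection principle and (2.1). By Hoeffding's inequality, at least $n(1-H(M))/2$ of the $T_i$ exceed $M$, except with probability $e^{-cn}$. In that case, on $[0,M]$, the function $1-F_n$ is bounded away from zero and the jumps of $\Lambda_n$ are $O(1/n)$. Hence $\Lambda_n=-\log(1-F_n)+O(1/n)$. Since $(F_n-F)^2\le Cu/n$, a Taylor expansion gives $\Lambda_n-\Lambda=(F_n-F)/(1-F)+O(u/n)$. ∎

The second result is Theorem 4.1 of Groeneboom (1989); see also Theorems 2.1, 2.2 and 2.4 of Groeneboom (2011). We multiply both of his axes by $2^{1/3}$. Let $V(a)$ be the last minimizer of $W(t)+(t-a)^2/\sqrt2$. Then $V_0(a)=V(a)-a$ is a stationary Markov process with marginal density $p(y)p(-y)$. It decreases at unit speed between jumps, and it jumps from $y$ to $y+u$, $u>0$, at rate $j(u)p(y+u)p(y)^{-1}du$. The positive functions $p$ and $j$ are determined by

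$$\int e^{zy}p(y)\,dy=\psi(z)\quad(z\in i\mathbb R),\qquad\int_0^\infty e^{-zu}j(u)\,du=-2w'(z)\quad(\operatorname{Re}z\ge0),\tag{2.2}$$

where $\psi=1/\mathrm{Ai}$, $w=\mathrm{Ai}'/\mathrm{Ai}$, and $\mathrm{Ai}$ is the Airy function.

## 3. Brownian motion with a convex drift

For a function $Y$ on a closed interval $I$, let $\mathcal C_IY$ be its greatest convex minorant and let $\mathcal D_IY=Y-\mathcal C_IY$. For an interior point $t$, put $I_r=I\cap[t-r,t+r]$.

**Lemma 3.1.** *Let $Y=\Psi+B$, where $\Psi$ is convex on $I$ and $\Psi''\ge\kappa_0>0$ on $I_r$. Put $\epsilon=\kappa_0r^2/20$. Suppose that $|B|\le\epsilon$ on $I_r$ and $B(s)\ge-\epsilon|s-t|/r$ on $I\setminus I_r$. Then every supporting line of $\mathcal C_{I_r}Y$ at $t$ lies strictly below $Y$ wherever $|s-t|\ge r$. In particular, it supports $\mathcal C_IY$ at $t$, and $\mathcal D_IY(t)=\mathcal D_{I_r}Y(t)$.*

*Proof.* Let $q$ be $\Psi$ minus the supporting line. Then $q\ge-\epsilon$ on $I_r$. Also $q(t)\le\epsilon$, because $\Psi-\epsilon$ is a convex minorant of $Y$ on $I_r$. If $t+r\in I$, then

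$$q(t+r)\ge2q(t+r/2)-q(t)+\kappa_0r^2/4\ge2\epsilon .$$

By convexity, $q(s)\ge\epsilon+\epsilon(s-t)/r$ for $s\ge t+r$, so $q+B\ge\epsilon$ there. The left side is treated in the same way. ∎

For a continuous process $B$, let $\xi_B(t)$ be the smallest $r\ge1$ such that $|B(s)-B(t)|\le r(r\vee|s-t|)/40$ for all $s$. Let $Y=\Psi+B$ with $\Psi''\ge1/2$, and let $r\ge\xi_B(t)$. Lemma 3.1 gives

$$\mathcal D_IY(t)=\mathcal D_{I_r}Y(t)\in[0,r^2],\tag{3.1}$$

and the component of $\{\mathcal D_IY>0\}$ containing $t$, if there is one, lies in $I_r$. The map $\mathcal C_{I_r}$ is a contraction for the supremum norm and commutes with the addition of affine functions. For two such processes, with $r$ large enough for both, we therefore have

$$|\mathcal D_IY_1(t)-\mathcal D_IY_2(t)|\le2\inf_{l\text{ affine}}\ \sup_{I_r}|Y_1-Y_2-l|.\tag{3.2}$$

Suppose that $B$ is centered Gaussian with $\mathbb E(B(s)-B(s'))^2\le C|s-s'|$. The Sudakov–Fernique and Borell inequalities, applied on the sets $|s-t|\le2^{i+1}r$, give

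$$\mathbb P(\xi_B(t)>r)\le\sum_{i\ge0}Ce^{-c2^ir^3}\le Ce^{-cr^3},\qquad r\ge1 .\tag{3.3}$$

If $B$ also has independent increments, then

$$|\operatorname{Cov}(\mathcal D_IY(s),\mathcal D_IY(t))|\le Ce^{-c|s-t|^3}.\tag{3.4}$$

Indeed, both variables have bounded fourth moments. By (3.1) with $r=|s-t|/2$, they agree with two independent variables outside an event of probability $Ce^{-cr^3}$. Davydov's covariance inequality now gives (3.4).

The process $\zeta(t)=\mathcal D_{\mathbb R}[W(s)+s^2](t)$ is stationary. Put

$$m=\mathbb E\zeta(0),\qquad\chi=\int_{\mathbb R}\operatorname{Cov}(\zeta(0),\zeta(t))\,dt .$$

By Brownian scaling, for constants $\sigma,\kappa>0$,

$$\mathbb E\,\mathcal D_{\mathbb R}[\sigma W(s)+\kappa s^2](t)=m(\sigma^4/\kappa)^{1/3}.\tag{3.5}$$

After rescaling, both estimators lead to the following setting.

**Setting (G).** Let $R\to\infty$ and $\ell\ge0$ with $b=\ell R\to0$, and let $I=[-\eta/\ell,\eta/\ell]$ for a fixed $\eta>0$.

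- The functions $\sigma,\kappa:I\to[1/2,2]$ are Lipschitz with constant $C\ell$ and equal one at zero. We have $\Psi''=2\kappa$ and $B(t)=\int_0^t\sigma\,dW$.
- The function $\gamma$ is a multiple of $k(\cdot/R)$ with $\|\gamma\|^2=1+O(b)$.
- The variable $Z$ is standard normal and jointly Gaussian with $W$. The function $h(t)=\mathbb E[ZB(t)]$ has a Lipschitz derivative, and $|h''-\gamma'|\le CbR^{-3/2}$ almost everywhere on $I$.

The case $\ell=0$, with $I=\mathbb R$, is allowed. Since $|\gamma'|+|h''|\le CR^{-3/2}$, there is a number $z_0\asymp R^{3/2}$ such that $(\Psi+zh)''\ge1/2$ for $|z|\le z_0$. Define

$$\zeta_z=\mathcal D_I[\Psi+zh+B],\qquad D(z)=\int\gamma'(t)\zeta_z(t)\,dt,\qquad D=D(0).$$

**Lemma 3.2.** *In setting (G), put $\epsilon_z=b+|z|R^{-3/2}$. Uniformly in $|z|\le2R$,*

$$\mathbb ED(z)=m\int\gamma'\,(\sigma^4/\kappa)^{1/3}-\frac m6z\|\gamma'\|^2+O\big(bR^{-3/2}+|z|R^{-2}\{\epsilon_z+\omega(1/R)\}\big),$$

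$$\operatorname{Var}D(z)=\chi\|\gamma'\|^2+O\big(R^{-2}\{\epsilon_z^{2/3}+\omega(1/R)\}\big).$$

*Proof.* Fix $|t|\le R$ and put $r=\xi_B(t)\vee\xi_{2W}(t)$. We compare $\Psi+zh+B$ with

$$Y_t(s)=\sigma(t)W(s)+\{\kappa(t)+z\gamma'(t)/2\}s^2 .$$

Integration by parts gives $|\int_t^s(\sigma-\sigma(t))\,dW|\le C\ell r^3$ on $I_r$. The second derivatives of the two drifts differ there by at most $C\ell r+C|z|bR^{-3/2}+|z||\gamma'(s)-\gamma'(t)|$. Moreover, $\mathcal D_IY_t(t)=\mathcal D_{\mathbb R}Y_t(t)$ unless $r>\eta/(2\ell)$, in which case they differ by at most $r^2\le C\ell r^3$. Thus (3.2) yields

$$|\zeta_z(t)-\mathcal D_{\mathbb R}Y_t(t)|\le C\Big\{\ell r^3+|z|bR^{-3/2}r^2+|z|\,r\int_{-r}^r|\gamma'(t+s)-\gamma'(t)|\,ds\Big\}.$$

By (3.3), the expectation of the last term is at most $C|z|\int e^{-c|s|^3}|\gamma'(t+s)-\gamma'(t)|\,ds$. By (3.5),

$$\mathbb E\,\mathcal D_{\mathbb R}Y_t(t)=m\{\sigma(t)^4/\kappa(t)\}^{1/3}-\frac m6z\gamma'(t)\{1+O(\epsilon_z)\}.$$

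Multiply by $\gamma'(t)$ and integrate. The first assertion follows from $\int|\gamma'|\le CR^{-1/2}$ and

$$\int|\gamma'(t)|\,|\gamma'(t+s)-\gamma'(t)|\,dt\le CR^{-2}(1+|s|)\,\omega(1/R).\tag{3.6}$$

The same comparison with $W(s)+s^2$ gives $|\zeta_z(t)-\zeta(t)|\le C\epsilon_zr^3$. Together with (3.4), this shows that on $[-R,R]^2$ the covariance functions of $\zeta_z$ and $\zeta$ differ by at most

$$C\min\big(\epsilon_z,e^{-c|s-t|^3}\big)\le C\epsilon_z^{2/3}e^{-c|s-t|^3/3}.$$

Integrating against $\gamma'(s)\gamma'(t)$ and using (3.6) proves the second assertion. ∎

To evaluate $m$ and $\chi$, we first study the slope process. The proof uses the classical commutation method for Schrödinger operators (see Deift, 1978), and integration by parts in Airy integrals as in Groeneboom (2011). For the Airy structure of $V$ in the context of Burgers turbulence, see Frachebourg and Martin (2000) and Menon and Srinivasan (2010).

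**Lemma 3.3.** *Let $S(t)+2t$ be the left slope at $t$ of $\mathcal C_{\mathbb R}[W(s)+s^2]$, and let $[\tau_-,\tau_+]$ be the linear piece of this minorant that contains zero. With $\Gamma(t)=\operatorname{Cov}(S(0),S(t))$,*

$$\int\Gamma(t)\,dt=1,\qquad\int t^2\Gamma(t)\,dt=\frac{10}9\nu,\qquad\mathbb E|\tau_-|\tau_+=\frac23\nu .$$

*Proof.* Let $U$ be the inverse of $V$. The stationary process $U(t)-t$ has the law of $2^{-2/3}S(2^{-1/3}t)$, and $U(0)$ has the law of $-V(0)$. Its mean is therefore zero, and its covariance function $\varrho(t)=2^{-4/3}\Gamma(2^{-1/3}t)$ satisfies $\varrho(0)=2^{2/3}\nu$.

At a fixed point, $U$ is almost surely continuous, so the supporting line there is unique. Hence $\varrho$ is continuous, and Lemma 3.1 gives $|\varrho(t)|\le Ce^{-c|t|^3}$ as in (3.4). We compute

$$Q(\theta)=\int_0^\infty\mathbb E\,e^{-\theta(V(a)-V(0))}\,da,\qquad\theta>0,$$

in two ways.

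*Step 1: the generator.* On the Schwartz space $\mathcal S$, define

$$\mathcal L\phi(y)=-\phi'(y)-y^2\phi(y),\qquad\mathcal J_\theta\phi(y)=\int_0^\infty e^{-\theta u}j(u)\phi(y+u)\,du .$$

The operator $\mathcal L$ is injective, because $e^{-y^3/3}\notin\mathcal S$. The inverse of $-\mathcal L$ maps $\phi$ to

$$y\mapsto\int_0^\infty\phi(y-a)\,e^{-\{y^3-(y-a)^3\}/3}\,da .$$

The exponential factor is at most $e^{-a^3/12}$, so this map is bounded on $L_2$ and preserves rapid decay. The differential equation then shows that it preserves $\mathcal S$.

Put $\hat\phi(z)=\int e^{zy}\phi(y)\,dy$ for $z\in i\mathbb R$, and write $\partial=d/dz$. Under this transform, $\mathcal L$ becomes $\mathcal H=z-\partial^2$, and $\mathcal J_\theta$ becomes multiplication by $-2w_\theta'$, where $w_\theta=w(\cdot+\theta)$. The function $\psi$ is Schwartz on $i\mathbb R$, and $w$ and its derivatives grow at most polynomially on $\operatorname{Re}z\ge0$. Both $\mathcal H$ and $\mathcal G=-\mathcal H^{-1}$ are symmetric for the bilinear form

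$$\langle\hat\phi_1,\hat\phi_2\rangle=\frac1{2\pi i}\int_{i\mathbb R}\hat\phi_1\hat\phi_2\,dz=\int\phi_1(y)\phi_2(-y)\,dy .$$

The Airy equation gives $w'+w^2=z$, and $\psi'=-w\psi$. Hence $\mathcal H\psi=2w'\psi$, which says that the total jump rate $\mathcal J_0p/p$ equals $p'/p+y^2$. Dynkin's formula for the function $\phi/p$ therefore reads

$$\mathbb E\Big[e^{-\theta(V(a)-V(0))}\frac\phi p(V_0(a))\Big]-\langle\hat\phi,\psi\rangle=\int_0^a\mathbb E\Big[e^{-\theta(V(s)-V(0))}\frac{(\mathcal L+\mathcal J_\theta)\phi}p(V_0(s))\Big]ds .$$

This holds for $\phi\in C_c^\infty$. It extends to $\mathcal S$ by continuity, because $\mathbb E|\phi/p|(V_0(a))=\int|\phi(y)|p(-y)\,dy$. The first expectation tends to zero as $a\to\infty$, since $(\phi/p)(V_0(a))$ has a fixed integrable law and $V(a)\to\infty$. Consequently, if $\phi\in\mathcal S$ and $(\mathcal H-2w_\theta')\hat\phi=-\psi$, then $Q(\theta)=\langle\hat\phi,\psi\rangle$.

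*Step 2: an explicit solution.* The operators $\mathcal A=\partial+w_\theta$ and $\mathcal A^*=-\partial+w_\theta$ are transposes of each other, and

$$\mathcal A\mathcal A^*=\mathcal H+\theta,\qquad\mathcal A^*\mathcal A=\mathcal H-2w_\theta'+\theta .$$

Thus $(\mathcal H-2w'_\theta)\mathcal A^*=\mathcal A^*\mathcal H$, and $\hat\phi=\theta^{-1}(\psi+\mathcal A^*\mathcal G\mathcal A\psi)$ solves the equation. Since $\mathcal A\psi=(w_\theta-w)\psi$ and $\langle\psi,\psi\rangle=1$,

$$Q(\theta)=\frac1\theta+\frac1\theta\big\langle(w_\theta-w)\psi,\ \mathcal G\{(w_\theta-w)\psi\}\big\rangle .\tag{3.7}$$

Write $[i,l]=\langle w^{(i)}\psi,\mathcal G(w^{(l)}\psi)\rangle$. A Taylor expansion in $L_2$ shows that the coefficients of $\theta$, $\theta^2$ and $\theta^4$ in (3.7) are $[1,1]$, $[1,2]$ and $[1,4]/12+[2,3]/6$.

Differentiating $w'+w^2=z$ gives

$$w''=1-2ww',\qquad w'''=-2w'^2-2ww'',\qquad w^{(4)}=-6w'w''-2ww''' .$$

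It follows that $\mathcal H(w'\psi)=(2w'^2+2ww''-w''')\psi=-2w'''\psi$. Hence

$$\mathcal G(w'\psi)=-\tfrac12\psi,\qquad\mathcal G(w'''\psi)=\tfrac12w'\psi .$$

Abbreviate $\langle q\rangle=\langle q\psi,\psi\rangle$. Integration by parts gives $\langle q'\rangle=2\langle wq\rangle$. Taking $q=w'$, $q=w'^2$ and $q=w'''$ in turn, we find

$$\langle w''\rangle=\tfrac12,\qquad\langle w'w''\rangle=\tfrac13\langle w'\rangle,\qquad\langle w^{(4)}\rangle=-\langle w'\rangle .$$

The three coefficients are therefore

$$-\tfrac12\langle w'\rangle,\qquad-\tfrac14,\qquad\big(\tfrac1{24}+\tfrac1{36}\big)\langle w'\rangle=\tfrac5{72}\langle w'\rangle .\tag{3.8}$$

*Step 3: comparison with $\varrho$.* For $0\le\phi\in\mathcal S$,

$$\int\phi(V(a))\,da=\int\phi\,dU=\int\phi-\int\phi'(t)(U(t)-t)\,dt .$$

Take second moments and use the stationarity of $V_0$. With $\phi_2=\phi*\phi(-\,\cdot)$, this gives

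$$2\int_0^\infty\mathbb E\,\phi_2(V(a)-V(0))\,da=\int\phi_2-\int\phi_2''\varrho .$$

Let $\phi$ run through mollifications of $\sqrt{2\theta}\,e^{-\theta t}1_{\{t>0\}}$. Then $\phi_2$ runs through mollifications of $e^{-\theta|t|}$, all bounded by $Ce^{-\theta|t|}$. Since $Q(\theta)<\infty$ and $\varrho$ is continuous, we obtain

$$Q(\theta)=\frac1\theta+\theta\varrho(0)-\frac{\theta^2}2\int e^{-\theta|t|}\varrho(t)\,dt .$$

Comparison with (3.8) yields $\langle w'\rangle=-2\varrho(0)$, $\int\varrho=1/2$ and $\int t^2\varrho=\frac59\varrho(0)$. Rescaling gives the first two assertions.

*Step 4: the linear piece at zero.* By (2.2), the expected sum of the cubes of the jumps of $V$ in a unit interval is $2\langle w^{(4)}\rangle=4\varrho(0)$. For the minimizer process $V_1$ of $W(t)+(t-a)^2$, it is therefore $4\nu$.

Let each jump time $a$ of $V_1$ send mass $(t-V_1(a-))(V_1(a)-t)\,dt$ to the points $t\in(V_1(a-),V_1(a))$. The law of this random measure is invariant under simultaneous shifts of $a$ and $t$, so its two marginals have equal intensities. These intensities are $4\nu/6$ and $\mathbb E|\tau_-|\tau_+$. ∎

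**Theorem 3.4.** *We have $m=2\nu$ and $\chi=\nu/9$.*

The value of $m$ appears in Remark 2.7 of Groeneboom (2011), where it is derived by a different route. The constant $\chi$ governs the limit variance of the $L_1$-distance between a cumulative estimator and its convex minorant or concave majorant (Durot and Tocquet, 2003; Kulikov and Lopuhaä, 2008). We know of no earlier evaluation of it.

*Proof.* Bound $\mathcal C_{\mathbb R}[W(s)+\kappa s^2](0)$ from above by the chord over $[\tau_-,\tau_+]$. By (3.5), for all $\kappa>0$,

$$m\kappa^{-1/3}\ge m-(\kappa-1)\,\mathbb E|\tau_-|\tau_+ .$$

Equality holds at $\kappa=1$, so the derivatives agree there, and $m=3\,\mathbb E|\tau_-|\tau_+=2\nu$.

Next take setting (G) with $\ell=0$, $\|\gamma\|=1$ and $Z=\int\gamma\,dW$. Then $Z+D=\int\gamma S$. Lemma 3.3 and dominated convergence give

$$\operatorname{Var}(Z+D)=1-\frac12\int\Gamma(u)\,\|\gamma(\cdot+u)-\gamma\|^2du=1-\big(\tfrac59\nu+o(1)\big)\|\gamma'\|^2 .$$

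By the Cameron–Martin formula, $\mathbb E[ZD]$ is the derivative of $\mathbb ED(z)$ at zero. Lemma 3.2 with $b=0$ therefore gives

$$\operatorname{Var}(Z+D)=1-\big(m/3-\chi+o(1)\big)\|\gamma'\|^2 .$$

Hence $\chi=\frac23\nu-\frac59\nu=\nu/9$. ∎

We can now expand the distribution of $Z+D$.

**Lemma 3.5.** *In setting (G) with $\ell>0$, put $\varepsilon=\frac59\nu\|k'\|^2\|k\|^{-2}R^{-2}$, $\bar y=1+|y|$ and*

$$e(y)=\bar y^2(R^{-3}+bR^{-3/2})+\bar yR^{-2}\omega(1/R).$$

*Then, for both signs and uniformly in $-1\le y\le2R$,*

$$\mathbb P\big(\pm(Z+D-\mathbb ED)>y\big)=\bar\Phi\big(y/\sqrt{1-\varepsilon}\big)\,\{1+O(\bar y\,e(y))\}.$$

*Proof.* Setting (G) is preserved when $(\gamma,Z)$ is replaced by $(-\gamma,-Z)$, so it suffices to treat the plus sign.

The process $B^\circ=B-Zh$ is independent of $Z$, and its linear functionals have no larger variance than those of $B$. Define $\zeta_z^\circ$ and $D^\circ(z)$ with $B^\circ$ in place of $B$. Then $D(z)=D^\circ(z+Z)$. By (3.2), for $|z|,|z'|\le z_0$,

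$$|D^\circ(z)-D^\circ(z')|\le K|z-z'|,\qquad K=CR^{-2}\,\Xi,\qquad\Xi=\frac1{2R}\int_{-R}^R\xi_{B^\circ}(t)^2dt .\tag{3.9}$$

Jensen's inequality and (3.3) give $\mathbb E\exp(c\,\Xi^{3/2})\le C$.

*Step 1: the variance of $D^\circ(y)$.* By (3.1) and (3.3), $D(y)$ and $D^\circ(y)$ have bounded fourth moments. Apply (3.9) on $\{|Z|\le z_0/2\}$ and the Cauchy–Schwarz inequality on the complement. This gives $\mathbb E(D(y)-D^\circ(y))^2\le CR^{-4}$. Since $\operatorname{Var}D(y)\le CR^{-2}$,

$$\operatorname{Var}D^\circ(y)=\operatorname{Var}D(y)+O(R^{-3}).\tag{3.10}$$

*Step 2: the mean of $D^\circ(y)$.* Fix $|t|\le R$ and put $r=R^{1/6}$. Replacing $I$ by $I_r$ in $\zeta_y(t)$ and $\zeta_y^\circ(t)$ does not increase these variables, and it changes their means by $O(e^{-cr^3})$. The resulting variables are the same function of $\beta$ and of $\beta^\circ$, respectively, where $\beta$ and $\beta^\circ$ are $B$ and $B^\circ$ minus their chords over $I_r$.

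The Gaussian space spanned by $\beta$ consists of the integrals $\int_{I_r}\phi\,dB$ with $\int_{I_r}\phi=0$. Such an integral has variance at least $\|\phi\|^2/4$. Its covariance with $Z$ is

$$\int_{I_r}\phi\,(h'-h'(t))=O(\|\phi\|\,r^{3/2}R^{-3/2}).$$

The projection of $Z$ on this space is thus $\rho N$, with $N$ standard normal and $\rho^2\le CR^{-5/2}$.

Put $\beta_1=\mathbb E[N\beta]$. Then

$$\beta=\beta^\perp+N\beta_1,\qquad\beta^\circ=\beta^\perp+(N-\rho Z)\beta_1,$$

where $\beta^\perp$ is independent of $(N,Z)$. The law of $N-\rho Z$ is $N(0,1-\rho^2)$, whose chi-square divergence from $N(0,1)$ is $O(\rho^4)$. By the Cauchy–Schwarz inequality, $|\mathbb E\zeta_y^\circ(t)-\mathbb E\zeta_y(t)|\le CR^{-5/2}$. Therefore

$$\mathbb ED^\circ(y)=\mathbb ED(y)+O(R^{-3}).\tag{3.11}$$

*Step 3: exponential moments.* We use the rotation argument of Maurey and Pisier (Pisier, 1986). Let $B^*$ be an independent copy of $B^\circ$, and put $B_\vartheta=B^\circ\sin\vartheta+B^*\cos\vartheta$. Then $B_\vartheta$ and its $\vartheta$-derivative $\dot B_\vartheta$ are independent copies of $B^\circ$. Let $D_\vartheta$ be $D^\circ(y)$ computed from $B_\vartheta$.

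The map $\vartheta\mapsto\mathcal D_I[\Psi+yh+B_\vartheta](t)$ is Lipschitz, uniformly in $t$. A convex minorant is the minimum over chords, so at a point of differentiability we may differentiate with the optimal chord held fixed. For almost every $\vartheta$, this gives

$$\frac{dD_\vartheta}{d\vartheta}=\sum_P\int_P\gamma'\cdot\big(\dot B_\vartheta-\text{chord of }\dot B_\vartheta\text{ over }P\big),$$

where $P$ runs over the components of $\{\mathcal D_I[\Psi+yh+B_\vartheta]>0\}$.

Given $B_\vartheta$, this variable is centered Gaussian. Its variance does not decrease if $\dot B_\vartheta$ is replaced by an independent copy of $B$, and then the summands are independent. The variance is therefore at most

$$C\sum_P|P|^2\int_P\gamma'^2\le CR^{-2}\,\Xi_\vartheta,$$

where $\Xi_\vartheta$ has the law of $\Xi$. Apply Jensen's inequality, first to $B^*$ and then to the integral over $\vartheta\in[0,\pi/2]$. For every real $a$, we obtain

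$$\mathbb E\exp\{aR(D^\circ(y)-\mathbb ED^\circ(y))\}\le\mathbb E\exp(Ca^2\,\Xi)\le C(a).\tag{3.12}$$

*Step 4: conditioning on $B^\circ$.* Put $d=D^\circ(y)-\mathbb ED$. By Young's inequality, $b^{2/3}R^{-2}\le bR^{-3/2}+R^{-3}$. Lemma 3.2, Theorem 3.4, (3.10) and (3.11) then give $\mathbb Ed=O(\bar yR^{-2}+bR^{-3/2})$ and

$$\mathbb Ed+\frac y2\,\mathbb Ed^2=\Big(-\frac\nu3+\frac\nu{18}\Big)y\|\gamma'\|^2+O(e(y))=-\frac{\varepsilon y}2+O(e(y)).\tag{3.13}$$

In particular, $R\,\mathbb Ed$ is bounded. By (3.12), $\mathbb Ee^{aR|d|}$ is bounded for each $a$.

Consider the event $\Omega=\{K\le1/2,\ |d|\le z_0/4\}$, which depends only on $B^\circ$. On $\Omega$, the map $z\mapsto z+D^\circ(z)-\mathbb ED$ is strictly increasing on $[-z_0,z_0]$ by (3.9). It takes the value $y$ at a point $z^*$ with

$$|z^*-y|\le2|d|,\qquad|z^*-(y-d)|\le2K|d| .$$

Moreover, $\mathbb P(\Omega^c)+\mathbb P(|Z|>z_0)\le C\exp(-cR^{5/2})$, which is $O(R^{-3}\varphi(y))$ for $|y|\le2R$.

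We have $\varphi(y-u)\le\varphi(y)e^{|yu|}$, and Hölder's inequality gives $\mathbb E[K|d|e^{4R|d|}]\le CR^{-3}$. Since $Z$ is independent of $B^\circ$,

$$\mathbb P(Z+D-\mathbb ED>y)=\mathbb E[1_\Omega\bar\Phi(z^*)]+O(R^{-3}\varphi(y))=\mathbb E\bar\Phi(y-d)+O(R^{-3}\varphi(y)).$$

Taylor's formula and the exponential moments of $Rd$ give

$$\mathbb E\bar\Phi(y-d)=\bar\Phi(y)+\varphi(y)\Big\{\mathbb Ed+\frac y2\,\mathbb Ed^2+O(\bar y^2R^{-3})\Big\}.$$

By (3.13), this equals $\bar\Phi(y/\sqrt{1-\varepsilon})+O(e(y)\varphi(y))$. Finally, $\varphi(y)\le C\bar y\,\bar\Phi(y/\sqrt{1-\varepsilon})$ for $-1\le y\le2R$. ∎

## 4. Expansion for the smoothed estimator of a monotone hazard

Fix $x\in(0,\tau_H)$ and put $v=\lambda/(1-H)$. The first order centering and variance are

$$\lambda_b(x)=\int k_b(x-u)\lambda(u)\,du,\qquad s_n^2=\frac1n\int k_b(x-u)^2v(u)\,du .$$

The scale of isotonization and its ratio to the bandwidth are given by

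$$\ell=\Big(\frac{4v(x)}{n\lambda'(x)^2}\Big)^{1/3},\qquad R=\frac b\ell\asymp n^{1/3}b .$$

The two corrections are

$$\delta_n=\frac\nu3\,\ell^2\Big\{\lambda''(x)-\frac{2\lambda'(x)v'(x)}{v(x)}\Big\},\qquad\varepsilon_n=\frac{5\nu}9\,\frac{\|k'\|^2}{\|k\|^2}\,\frac{\ell^2}{b^2}.\tag{4.1}$$

Finally, let $\omega^*(b)=b+\sup_{|u|\le b}\{|\lambda''(x+u)-\lambda''(x)|+|g(x+u)-g(x)|\}$.

**Theorem 4.1.** *Let $\lambda$ be nondecreasing on $[0,\tau_H]$ and twice continuously differentiable near $x$, with $\lambda'(x)>0$. Let $g$ be continuous near $x$. Suppose that $b\to0$ and $nb^3\to\infty$. Then, for both signs and uniformly in $0\le y\le\min\{R,(nb)^{1/6}\}$,*

$$\mathbb P\left(\pm\frac{\tilde\lambda_n^{SG}(x)-\lambda_b(x)-\delta_n}{s_n\sqrt{1-\varepsilon_n}}>y\right)=\bar\Phi(y)\,\{1+O(r_n(y))\},$$

*where*

$$r_n(y)=(1+y)^3\Big\{\frac1{R^3}+\frac1{\sqrt{nb}}\Big\}+(1+y)^2\,\frac{\omega(1/R)}{R^2}+(1+y)\Big\{\frac{b\,\omega^*(b)}{\sqrt R}+\frac{\log n}{\sqrt{nb}}\Big\}.$$

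*Proof.* The assumptions imply $v(x)>0$. Choose $\eta\le1/2$ such that the smoothness assumptions hold on $J=[x-\eta,x+\eta]\subset(0,\tau_H)$, and such that $v/v(x)$ and $\lambda'/\lambda'(x)$ lie in $[1/2,2]$ on $J$. Put $\epsilon=\lambda'(x)\eta^2/160$, and choose $M\in(x+\eta,\tau_H)$ with $\Lambda(\tau_H)-\Lambda(M)\le\epsilon/2$.

We work on the event of Lemma 2.1 with $u=y^2+\log n$. Its complement has probability $O(n^{-1}\bar\Phi(y))$. On this event, $|\Lambda_n-\Lambda|\le\epsilon/2$ on $[0,M]$. Since $\Lambda_n$ is nondecreasing, $\Lambda_n\ge\Lambda-\epsilon$ on all of $[0,T_{(n)}]$. Lemma 3.1 with $r=\eta/2$ now shows that $\tilde\Lambda_n=\mathcal C_J\Lambda_n$ on $[x-b,x+b]$. The contraction property and integration by parts give

$$\tilde\lambda_n^{SG}(x)=\int k_b(x-s)\,d\,\mathcal C_J[\Lambda+n^{-1/2}W\circ L](s)+O\Big(\frac u{nb}\Big).\tag{4.2}$$

Next we rescale. Put $a_n=(v(x)\ell/n)^{1/2}=\lambda'(x)\ell^2/2$ and, for $|t|\le\eta/\ell$,

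$$\Psi(t)=\frac{\Lambda(x+\ell t)}{a_n},\qquad B(t)=\frac{W(L(x+\ell t))-W(L(x))}{a_n\sqrt n},\qquad\gamma(t)=\frac{a_nk(t/R)}{b\,s_n}.$$

Then $\Psi$ and $B$ are as in setting (G), for a new Brownian motion, with

$$\sigma(t)^2=\frac{v(x+\ell t)}{v(x)},\qquad\kappa(t)=\frac{\lambda'(x+\ell t)}{\lambda'(x)} .$$

We have $\int\gamma^2\sigma^2=1$, so $Z=\int\gamma\,dB$ is standard normal and $\|\gamma\|^2=1+O(b)$. Also $h'=\gamma\sigma^2$, so that

$$h''-\gamma'=\gamma'(\sigma^2-1)+\gamma(\sigma^2)'=O(bR^{-3/2}).$$

Thus (G) holds, and the integral in (4.2) equals $\lambda_b(x)+s_n(Z+D)$.

Put $q=(v/v(x))^{2/3}(\lambda'/\lambda'(x))^{-1/3}$. Lemma 3.2, Theorem 3.4 and integration by parts give

$$s_n\mathbb ED=-2\nu a_n\int k(t)\,q'(x+bt)\,dt+O(s_nbR^{-3/2}).$$

Here $-2\nu a_nq'(x)=\delta_n$, and $q'(x+bt)-q'(x)=O(\omega^*(b))$ for $|t|\le1$. Furthermore, $a_n/s_n\asymp bR^{-1/2}$ and $bR^{-3/2}\asymp(nb)^{-1/2}$. On our event, therefore,

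$$\Big|\frac{\tilde\lambda_n^{SG}(x)-\lambda_b(x)-\delta_n}{s_n}-(Z+D-\mathbb ED)\Big|\le d_n:=C\Big\{\frac{y^2+\log n}{\sqrt{nb}}+\frac{b\,\omega^*(b)}{\sqrt R}\Big\}.$$

In the stated range of $y$, we have $d_n\to0$ uniformly and $(1+y)d_n\le Cr_n(y)\le C$. Apply Lemma 3.5 at the two points $y\sqrt{1-\varepsilon_n}\pm d_n$, and use $\bar\Phi(y+O(d_n))=\bar\Phi(y)\{1+O((1+y)d_n)\}$. ∎

The next result spells out what this means for the uncorrected approximation. Put

$$N_n=\frac{\tilde\lambda_n^{SG}(x)-\lambda_b(x)}{s_n},\qquad\beta_n=\frac{\delta_n}{s_n},\qquad\pi_n=(nb^3)^{-2/3}+n^{-1/6}b^{1/2}.$$

Then $\varepsilon_n\asymp(nb^3)^{-2/3}$, $\beta_n=O(n^{-1/6}b^{1/2})$, and $\pi_n\ge n^{-4/15}$ for every $b$.

**Corollary 4.2.** *Suppose that the assumptions of Theorem 4.1 hold.*

*(i) Uniformly in $y\in\mathbb R$,*

$$\mathbb P(N_n\le y)=\Phi(y)+\big(\tfrac12\varepsilon_ny-\beta_n\big)\varphi(y)+o(\pi_n).$$

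*The Kolmogorov distance from $N_n$ to $N(0,1)$ is thus of exact order $\pi_n$ if $b=O(n^{-1/5})$, or if $\delta_n\ne0$.*

*(ii) Let $b=c_0n^{-1/5}$, let $k'$ have bounded variation, and let $\lambda\in C^4$ and $g\in C^1$ near $x$. As in (1.1), put $\mu=\frac12c_0^2\lambda''(x)\int u^2k(u)\,du$ and $\sigma^2=v(x)\|k\|^2/c_0$. The Kolmogorov distance from $n^{2/5}(\tilde\lambda_n^{SG}(x)-\lambda(x))$ to $N(\mu,\sigma^2)$ is of exact order $n^{-4/15}$. Its distance to $N(\mu+n^{2/5}\delta_n,\ \sigma^2(1-\varepsilon_n))$ is $O(n^{-2/5}\log n)$.*

*(iii) Let $b=O(n^{-1/5})$. Then $\mathbb P(N_n>y)/\bar\Phi(y)\to1$ uniformly in $0\le y\le y_n$ if and only if $y_n=o(n^{1/3}b)$.*

*Proof.* Put $y^*=\min\{R,(nb)^{1/6}\}$. We have $\bar\Phi(y)r_n(y)\le Cr_n(0)$ for all $y\ge0$, and $\bar\Phi(y^*)\le C(y^*)^{-3}\le Cr_n(0)$. Theorem 4.1 up to $y^*$, and monotonicity beyond it, give

$$\sup_y\Big|\mathbb P(N_n\le y)-\Phi\Big(\frac{y-\beta_n}{\sqrt{1-\varepsilon_n}}\Big)\Big|=O(r_n(0)).\tag{4.3}$$

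Since $(nb)^{-1/2}\log n\le n^{-1/3}\log n=o(\pi_n)$, we have $r_n(0)=o(\pi_n)$. A Taylor expansion proves (i).

In case (ii), $R\asymp n^{2/15}$ and $r_n(0)=O(n^{-2/5}\log n)$. By the symmetry of $k$,

$$n^{2/5}(\lambda_b(x)-\lambda(x))=\mu+O(n^{-2/5}),\qquad n^{4/5}s_n^2=\sigma^2+O(n^{-2/5}).$$

Both claims now follow from (i) and (4.3).

In case (iii), $R\le C(nb)^{1/6}$ and $\beta_n=O(R^{-2})$. For a small $c>0$, Theorem 4.1 and (4.3) give, uniformly in $0\le y\le cR$,

$$\log\frac{\mathbb P(N_n>y)}{\bar\Phi(y)}=-\frac{5\nu}{18}\frac{\|k'\|^2}{\|k\|^2}\Big(\frac yR\Big)^2+O\big((y/R)^3\big)+o(1).$$

This tends to zero if $y=o(R)$. It stays away from zero if $y$ is a sufficiently small fixed positive multiple of $R$. ∎

By Lemma 2.1, the unconstrained estimator $\int k_b(x-u)\,d\Lambda_n(u)$, standardized in the same way, is within $O((nb)^{-1/2}\log n)=o(\pi_n)$ of $N(0,1)$. The terms in (i) are therefore due to isotonization alone.

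## 5. Expansion for the smoothed estimator of a monotone density

For the density, the approximating Gaussian process has dependent increments, which requires one more step. In this section, put $v=f/(1-G)$ and

$$s_n^2=\frac1n\int_0^{x+b}\{k_b(x-u)(1-F(u))-K_1(u)\}^2\,dL(u),\qquad K_1(u)=\int_u^\infty k_b(x-s)f(s)\,ds .$$

Define $f_b,\ell,R,\delta_n,\varepsilon_n,\omega^*$ and $r_n$ as in Section 4, with $f$ in place of $\lambda$.

**Theorem 5.1.** *Suppose that the assumptions of Theorem 4.1 hold with $f$ in place of $\lambda$. Then its conclusion, and parts (i) and (iii) of Corollary 4.2, hold for $\tilde f_n^{SG}(x)$.*

*Proof.* The argument for (4.2) applies, with $F+n^{-1/2}(1-F)W\circ L$ as the approximating process. After rescaling, this process equals $\Psi+B+A$ up to a constant, where

$$B(t)=\frac1{a_n\sqrt n}\int_x^{x+\ell t}(1-F)\,d(W\circ L),\qquad A(t)=-\frac1{a_n\sqrt n}\int_x^{x+\ell t}f(s)\,W(L(s))\,ds .$$

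As before, $\sigma(t)^2=v(x+\ell t)/v(x)$. The variable $Z=\int\gamma\,d(B+A)$ is standard normal by the definition of $s_n$.

We have $K_1=O(1)$ and $K_1'=O(1/b)$. Hence $nb\,s_n^2=v(x)\|k\|^2+O(b)$ and $\|\gamma\|^2=1+O(b)$. Moreover,

$$h'(t)=\gamma(t)\sigma(t)^2-\Big(\frac{\ell}{v(x)\,n s_n^2}\Big)^{1/2}\big[K_1(1-F)L'\big](x+\ell t).$$

The derivative of the last term is $O(\sqrt{b\ell}\,\ell/b)=O(bR^{-3/2})$. Thus (G) holds.

It remains to remove $A$ from the convex minorant. The Gaussian process $A'/\ell$ has increment variances at most $C|s-t|$, so (3.3) applies to it. Put $r(t)=\xi_B(t)+\xi_{A'/\ell}(t)$ and $A_t(s)=A(s)-A(t)-A'(t)(s-t)$. Then

$$|A_t(s)|\le\ell|s-t|\,\xi_{A'/\ell}(t)\,\big(\xi_{A'/\ell}(t)\vee|s-t|\big)/40 .$$

Since $\ell|s-t|\le1$ on $I$, we have $\xi_{B+A_t}(t)\le r(t)$. By (3.2),

$$\Big|\int\gamma'\,\mathcal D_I[\Psi+B+A]-D\Big|\le C\ell R^{-1/2}\cdot\frac1{2R}\int_{-R}^Rr(t)^3dt .$$

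By Jensen's inequality and (3.3), the average on the right is at most $Cu$ outside an event of probability $Ce^{-u}$. The additional error is thus $O(u/\sqrt{nb})$, which is absorbed by $d_n$. The rest of the proofs of Theorem 4.1 and Corollary 4.2(i), (iii) is unchanged. ∎

## 6. Coverage of pointwise confidence intervals

We return to the notation of Section 4. Let $H_n$ be the empirical distribution function of the $T_i$, and put $q_\alpha=\Phi^{-1}(1-\alpha/2)$. The undersmoothed interval considered by Lopuhaä and Musta (2017) is

$$\mathcal I_n=\tilde\lambda_n^{SG}(x)\pm q_\alpha\hat s_n,\qquad\hat s_n^2=\frac{\|k\|^2\,\tilde\lambda_n^{SG}(x)}{nb\,(1-H_n(x))}.$$

It may be defined arbitrarily when $\hat s_n^2$ is not a positive number. For unconstrained kernel density estimators, coverage expansions were obtained by Hall (1992). Put $\mu_2=\int u^2k(u)\,du$.

**Theorem 6.1.** *Suppose that the assumptions of Theorem 4.1 hold and that $nb^5\to0$. Then*

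$$\mathbb P(\lambda(x)\in\mathcal I_n)=1-\alpha+q_\alpha\varphi(q_\alpha)\Big\{\varepsilon_n-\frac{nb^5\mu_2^2\,\lambda''(x)^2}{4v(x)\|k\|^2}\Big\}+o(\varepsilon_n+nb^5).$$

*Proof.* Put $\pi_n'=\varepsilon_n+nb^5$. Then $\pi_n'\ge cn^{-4/21}$, so both $b$ and $(nb)^{-1/2}\log n$ are $o(\pi_n')$. Since $\pi_n=O(\varepsilon_n)$, the bound in (4.3) is $o(\pi_n')$ as well.

By (4.3) and Hoeffding's inequality, $|N_n|\le\log n$ and $|H_n(x)-H(x)|\le n^{-1/3}$ outside an event of probability $o(\pi_n')$. Off that event, $|\hat s_n/s_n-1|$ is bounded by a deterministic sequence of order $o(\pi_n')$.

Using (4.3) again, the coverage probability differs by $o(\pi_n')$ from the mass that $N(m_n,1-\varepsilon_n)$ gives to $[-q_\alpha,q_\alpha]$, where

$$m_n=\frac{\lambda_b(x)-\lambda(x)+\delta_n}{s_n}=\sqrt{nb^5}\,\Big\{\frac{\mu_2\lambda''(x)}{2\sqrt{v(x)}\,\|k\|}+o(1)\Big\}.$$

Here we used $\delta_n=o(b^2)$. That mass equals $1-\alpha+q_\alpha\varphi(q_\alpha)(\varepsilon_n-m_n^2)+o(\pi_n')$. ∎

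Lopuhaä and Musta (2017) use $b\asymp n^{-1/4}$. For this choice the interval is eventually conservative, with excess coverage of exact order $n^{-1/6}$. If $\mu_2\lambda''(x)\ne0$, the leading coverage error changes sign at

$$b=\Big(\frac{20\,\nu\,v(x)\|k'\|^2\ell^2}{9\,n\,\mu_2^2\,\lambda''(x)^2}\Big)^{1/7}\asymp n^{-5/21}.$$

## 7. Discussion

The three effects that Mammen (1991) found in regression all appear in Lemma 3.2. In our normalization, the coefficient of $\lambda''$ in the bias is $\nu/3$, the shrinkage of the linear term has coefficient $\nu/3$, and the variance of the extra noise has coefficient $\nu/9$. Shrinkage acts twice on the variance, so the net coefficient is $2\nu/3-\nu/9=5\nu/9$. Isotonization therefore lowers the variance of the approximating normal law for every kernel and every bandwidth sequence considered here.

The remainder contains the term $(nb)^{-1/2}\log n$ from the strong approximation, so the method does not identify the classical skewness term of order $(nb)^{-1/2}$. The results also require an interior point with $\lambda'(x)>0$. Section 3 makes no reference to censoring, and an extension to the Cox model would mainly require an analogue of Lemma 2.1 for the Breslow estimator.
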